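\documentclass{article}

\usepackage[margin=1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm}
\usepackage{algpseudocode}
\usepackage{enumitem}
\usepackage{hyperref}

\newcommand{\cP}{\mathcal{P}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\agents}{\mathfrak{A}}
\newcommand{\np}{\mathbf{p}}
\newcommand{\na}{\mathbf{a}}
\newcommand{\nm}{\mathbf{m}}
\newcommand{\nk}{\mathbf{k}}
\newcommand{\mt}{\mathfrak{m}}
\newcommand{\MI}{\mathbf{MI}}
\newcommand{\E}{\mathbb{E}}
\DeclareMathOperator{\val}{val}
\DeclareMathOperator{\KL}{KL}
\newcommand{\proofstep}[1]{\par\smallskip\noindent\textbullet\ \emph{#1.}}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumptions}

\title{A Short Regret Proof for Matching Games\\ with Bandit Feedback}
\author{Claude}
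\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We revisit learning in two-sided markets where each matched pair plays an unknown zero-sum game. For $\np$ and $\na$ agents with $\nm$ and $\nk$ actions, Athanasopoulos and Dimitrakakis state that their UCB algorithm accumulates \emph{matching instability} $\tilde O(\sqrt{T\nm\nk\np\na})$ in $T$ steps. This statement is false in its dependence on the market size, since a factor $\sqrt{\min(\np,\na)}$ is missing. We give a short proof of the theorem with that factor restored, for the same algorithm and the same confidence parameter. The proof rests on an identity: when the subsidies of two partners are added, the true and the estimated payoffs both cancel, and only twice the exploration bonus remains. A separate lower bound shows that no algorithm can avoid the extra factor.
\end{abstract}

\section{Introduction}
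In a two-sided matching market, each agent ranks the agents on the other side, and one looks for a \emph{stable matching}, which no individual or pair would abandon~\cite{GS}. When the rankings must be inferred from noisy rewards, this becomes a bandit problem~\cite{DK,LMJ,JWWJS}.

Athanasopoulos and Dimitrakakis~\cite{AD} let the rewards come from a zero-sum game (ZSG) played by each matched pair. Their main theorem asserts that the regret $R_T$ of their algorithm \textsc{UCB-MG} satisfies
\begin{equation}\label{eq:claim}
\E[R_T]\le \tilde O\big(\sqrt{T\nm\nk\np\na}\big),
\end{equation}
where the two sides have $\np$ and $\na$ agents, with $\nm$ and $\nk$ actions each.

Our aim is a simpler proof. We do not prove \eqref{eq:claim} as printed, because it is \emph{false} for markets in which both sides are large. We prove it with $T$ replaced by the number of games played, which is at most $T\min(\np,\na)$, and we show that this correction is necessary.

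\subsection{Related work}
\textbf{Social Games.} Markets in which agents choose both a partner and a strategy, and the notion of a \emph{matching equilibrium}, are due to Jackson and Watts~\cite{JW}. The learning problem, the regret and the algorithm below are those of~\cite{AD}. So are the subsidies that we use in the proof. We know of no analysis of \textsc{UCB-MG} other than the one in~\cite{AD}.

\medskip\noindent
\textbf{Learning in two-sided matching.} Following~\cite{DK}, Liu, Mania and Jordan~\cite{LMJ} ran the Gale--Shapley (GS) algorithm on upper confidence bounds. Jagadeesan et al.~\cite{JWWJS} measured regret by stabilizing subsidies, and bounded these by the confidence widths of the matched pairs. Both \cite{AD} and this paper follow that plan. For $N$ agents with monetary transfers, \cite{JWWJS} obtain regret $\tilde O(N^{3/2}\sqrt T)$ and show that it is optimal up to logarithms. That rate includes the square root of the number of pairs observed per step, as do the rates for combinatorial semi-bandits~\cite{KWAS}. Our lower bound shows that this factor persists with zero-sum payoffs and no transfers. It uses the averaging argument of~\cite{ACFS}.

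\medskip\noindent
\textbf{Learning in games.} O'Donoghue, Lattimore and Osband~\cite{OLO} analyzed maximin play in an optimistic matrix. We use their observation that the optimistic payoff of such play is at least the true value, against any opponent. Bounding self-play regret by the gap between an upper and a lower estimate, and that gap by the bonuses, is familiar from Markov games~\cite{BJ}, and our identity is an instance of this idea. Summing confidence widths in sorted order is a device of Russo and Van Roy~\cite{RVR}.

\subsection{Contributions}
\paragraph{1) Theoretical Analysis:} We prove the bound $\tilde O(\sqrt{T\nm\nk\np\na\min(\np,\na)})$ with explicit constants (Theorem~\ref{thm:upper}). No lemma of~\cite{AD} is assumed, and each of the three stages of their argument becomes shorter.
\begin{itemize}
\item \emph{Feasibility of the subsidies.} One chain of inequalities, \eqref{eq:chain}, replaces a two-part proposition on the equilibria of the optimistic games and a separate calculation for each constraint.
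\item \emph{Cost of the subsidies.} One identity for each pair, \eqref{eq:cancel}, replaces an estimate for each agent through lower confidence matrices.
\item \emph{Summation.} A single sum over the games replaces the regrouping by agents and actions and the Cauchy--Schwarz inequality. We also do not condition on an event that involves future steps.
\end{itemize}

\paragraph{2) Lower Bound:} We show that \eqref{eq:claim} fails for every algorithm, and that with one action per agent our bound is optimal up to a logarithmic factor (Theorem~\ref{thm:lower}). The upper bound does not depend on this result.

\paragraph{Paper structure.} Sections~\ref{sec:prelim}--\ref{sec:algo} fix the notation, the model and the algorithm. Section~\ref{sec:results} states the two theorems, and Section~\ref{sec:conclusion} lists what remains open. The Appendix contains the complete proofs.

\section{Preliminaries and Notation}\label{sec:prelim}
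\textbf{Notation.} We write $1\vee n=\max(1,n)$, and $f=\tilde O(g)$ if $f=O(g\log^d g)$ for some constant $d$. Inequalities between matrices, and absolute values of matrices, are taken entrywise.

\subsection{Two-player zero-sum games}
The \emph{value} of a matrix $M$ to its row player is $\val(M)=\max_x\min_y x^\top My$, where $x$ and $y$ range over probability vectors. A maximizer $x$ is a \emph{maximin strategy}. It is immediate from the definition that a maximin strategy satisfies $x^\top My\ge\val(M)$ for all $y$, and that $M\ge M'$ implies $\val(M)\ge\val(M')$.

\subsection{Two-sided matching}
The agents form a disjoint union $\agents=\cP\cup\cA$, with $|\cP|=\np\ge1$ and $|\cA|=\na\ge1$. A \emph{matching} $\mt$ is a set of disjoint pairs in $\cP\times\cA$. The partner of $u\in\agents$ is $\mt(u)$, and $\mt(u)=\bot$ if $u$ has none.

\medskip\noindent
\textbf{Stability:} Suppose that each agent $u$ gives a score $W_{u,v}$ to each option $v$, which is either $\bot$ or an agent on the other side. Say that $u$ is \emph{not tempted} by $v$ if $W_{u,\mt(u)}\ge W_{u,v}$. The matching is \emph{stable for $W$} if no agent is tempted by $\bot$ and, in every pair $(p,a)\in\cP\times\cA$, at least one member is not tempted by the other. The GS algorithm, with ties broken arbitrarily and options ranked below $\bot$ refused, returns such a matching~\cite{GS}.

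\section{Problem Setting}
\subsection{Learning Problem}
Each pair $(p,a)\in\cP\times\cA$ has an unknown payoff matrix $A_{p,a}\in[-1,1]^{\nm\times\nk}$, and $A_{a,p}=-A_{p,a}^\top$. We call a tuple $(p,a,i,j)$ of two such agents and their actions a \emph{cell}. There are
\[
K=\nm\nk\np\na
\]
cells. At each step $t=1,\dots,T$:
\begin{enumerate}
\item The platform announces a matching $\mt_t$, and the matched agents choose mixed strategies $X_t=\{x^t_u\}$.
\item Each pair $(p,a)\in\mt_t$ \emph{plays} the cell $(p,a,i,j)$, where $i\sim x^t_p$ and $j\sim x^t_a$ are drawn independently.
\item Agent $p$ receives $A_{p,a}(i,j)+\eta^t_{p,a}$, agent $a$ receives the negative of this, and both see $(i,j)$.
\end{enumerate}

\begin{assumption}\label{ass}
We work under the following conditions.
\begin{enumerate}[label=A\arabic*.,leftmargin=*]
\item An unmatched agent $u$ has a known utility $U_{u,\bot}\in[-1,1]$.
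\item Preferences are reported truthfully.
\item The noise is $1$-sub-Gaussian: given the earlier steps and the matching and actions of step $t$, the expectation of $\exp(\lambda\eta^t_{p,a})$ is at most $\exp(\lambda^2/2)$ for all real $\lambda$.
\end{enumerate}
\end{assumption}

\subsection{Regret}
Let $V^\star_{u,v}=\val(A_{u,v})$ and $V^\star_{u,\bot}=U_{u,\bot}$. Under $(\mt,X)$, the utility of agent $u$ is $U_u=x_u^\top A_{u,\mt(u)}x_{\mt(u)}$ if $u$ is matched, and $U_u=U_{u,\bot}$ otherwise. The following is Definition~3 of~\cite{AD}, with the terms of each constraint rearranged.

\begin{definition}[Matching Instability]
$\MI(\mt,X)$ is the minimum of $\sum_{u\in\agents}s_u$ over all subsidies $s\in\mathbb R^{\agents}$ such that
\begin{align}
&U_p+s_p\ge V^\star_{p,a}\quad\text{or}\quad U_a+s_a\ge V^\star_{a,p} &&\forall (p,a)\in\cP\times\cA,\tag{C1}\label{C1}\\
&U_u+s_u\ge V^\star_{u,\bot} &&\forall u\in\agents,\tag{C2}\label{C2}\\
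&U_u+s_u\ge V^\star_{u,\mt(u)} &&\forall u\in\agents,\tag{C3}\label{C3}\\
&s_u\ge0 &&\forall u\in\agents.\tag{C4}\label{C4}
\end{align}
\end{definition}

\noindent\textbf{Regret:} The regret is $R_T=\sum_{t=1}^T\MI(\mt_t,X_t)$.

\section{UCB Algorithm}\label{sec:algo}
Let $n^t_{p,a}(i,j)$ be the \emph{count} of a cell, that is, the number of times it was played before step $t$. Let $\hat A^t_{p,a}(i,j)$ be the average reward of $p$ in those plays, or $0$ if there were none. With $L=\log(1/\delta)$, the \emph{bonus} of the cell is
\[
B^t_{p,a}(i,j)=\sqrt{\frac{2L}{1\vee n^t_{p,a}(i,j)}}.
\]
Algorithm~\ref{alg} restates \textsc{UCB-MG} in this notation. As in Section~4 of~\cite{AD}, the agents rank $\bot$ together with their possible partners.

\begin{algorithm}[ht]
\caption{\textsc{UCB-MG}~\cite{AD}}\label{alg}
\begin{algorithmic}[1]
\For{$t=1,\dots,T$}
\State $\bar A_{p,a}=\hat A^t_{p,a}+B^t_{p,a}$ and $\bar A_{a,p}=(-\hat A^t_{p,a}+B^t_{p,a})^\top$ for all $(p,a)$
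\State $\bar V_{u,v}=\val(\bar A_{u,v})$ and $\bar V_{u,\bot}=U_{u,\bot}$ for all $u,v$ on opposite sides
\State compute by GS a matching $\mt_t$ that is stable for $\bar V$
\State each matched agent $u$ takes a maximin strategy $x^t_u$ of $\bar A_{u,\mt_t(u)}$
\State the pairs play, and the counts and averages are updated
\EndFor
\end{algorithmic}
\end{algorithm}

\section{Results}\label{sec:results}
Let $G=\sum_{t=1}^T|\mt_t|$ be the total number of games played. Always $G\le T\min(\np,\na)$.

\begin{theorem}\label{thm:upper}
Under Assumptions~\ref{ass}, for all $T,\np,\na,\nm,\nk\ge1$, Algorithm~\ref{alg} with $\delta=1/(4T^2\np^2\na^2\nm\nk)$ satisfies
\[
\E[R_T]\;\le\;8\,\E\big[\sqrt{GKL}\,\big]+2\;\le\;8\sqrt{T\,\nm\nk\np\na\,\min(\np,\na)\,\log(4T^2\np^2\na^2\nm\nk)}+2 .
\]
\end{theorem}

The dependence on $T$, $\nm$ and $\nk$, including the logarithm, is the one stated in~\cite{AD}. Theorem~\ref{thm:upper} gives \eqref{eq:claim} itself whenever one side of the market has bounded size. In particular, it gives $\tilde O(\sqrt{T\nm\nk})$ for self-play in a single ZSG.

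\subsection{Lower bound}
The factor $\sqrt{\min(\np,\na)}$ is lost in the final Cauchy--Schwarz step of the proof in~\cite{AD}. That step needs the final counts of all cells to add up to at most $T$, whereas they add up to $G$. The next theorem shows that no other argument or algorithm can recover \eqref{eq:claim}.

\begin{theorem}\label{thm:lower}
Let $\nm=\nk=1$, $\np\le\na$ and $T\ge\na\ge4$. Let $U_{u,\bot}=-1$ for all $u$, and let the noise variables be independent standard Gaussians. For every learning algorithm, possibly randomized, there are payoffs $A_{p,a}\in[0,1]$ such that
\[
\E[R_T]\;\ge\;\frac1{64}\sqrt{T\,\np\na\,\min(\np,\na)} .
\]
\end{theorem}

For example, when $\np=\na=T=n$ the regret is at least $n^2/64$ on some instance, while \eqref{eq:claim} would bound it by $\tilde O(n^{3/2})$. The same gap of $\sqrt n$ appears for $T=n^d$, for any fixed integer $d\ge1$.

\section{Conclusion and Future Work}\label{sec:conclusion}
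While the estimates of \textsc{UCB-MG} are optimistic, its instability is at most twice the expected bonus of the cells it plays. Adding these bonuses over all games gives the regret bound, and its dependence on the horizon and the market size cannot be improved beyond logarithms.

Our lower bound does not address the \textbf{number of actions}, so we leave open whether the factor $\sqrt{\nm\nk}$ is needed. \textbf{General-sum games} would require a different argument, since the payoffs of two partners no longer cancel.

\begin{thebibliography}{99}
\bibitem{GS} D.~Gale and L.~S. Shapley. College admissions and the stability of marriage. \emph{American Mathematical Monthly}, 69(1):9--15, 1962.
\bibitem{DK} S.~Das and E.~Kamenica. Two-sided bandits and the dating market. In \emph{IJCAI}, 2005.
\bibitem{LMJ} L.~T. Liu, H.~Mania, and M.~I. Jordan. Competing bandits in matching markets. In \emph{AISTATS}, 2020. arXiv:1906.05363.
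\bibitem{JWWJS} M.~Jagadeesan, A.~Wei, Y.~Wang, M.~I. Jordan, and J.~Steinhardt. Learning equilibria in matching markets from bandit feedback. In \emph{NeurIPS}, 2021. Full version: arXiv:2108.08843.
\bibitem{AD} A.~Athanasopoulos and C.~Dimitrakakis. Learning in matching games with bandit feedback. arXiv:2506.03802, 2025.
\bibitem{JW} M.~O. Jackson and A.~Watts. Social games: Matching and the play of finitely repeated games. \emph{Games and Economic Behavior}, 70(1):170--191, 2010.
\bibitem{KWAS} B.~Kveton, Z.~Wen, A.~Ashkan, and C.~Szepesv\'ari. Tight regret bounds for stochastic combinatorial semi-bandits. In \emph{AISTATS}, 2015. arXiv:1410.0949.
\bibitem{ACFS} P.~Auer, N.~Cesa-Bianchi, Y.~Freund, and R.~E. Schapire. The nonstochastic multiarmed bandit problem. \emph{SIAM Journal on Computing}, 32(1):48--77, 2002.
\bibitem{OLO} B.~O'Donoghue, T.~Lattimore, and I.~Osband. Matrix games with bandit feedback. In \emph{UAI}, 2021. arXiv:2006.05145.
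\bibitem{BJ} Y.~Bai and C.~Jin. Provable self-play algorithms for competitive reinforcement learning. In \emph{ICML}, 2020. arXiv:2002.04017.
\bibitem{RVR} D.~Russo and B.~Van Roy. Eluder dimension and the sample complexity of optimistic exploration. In \emph{NeurIPS}, 2013.
\bibitem{LS} T.~Lattimore and C.~Szepesv\'ari. \emph{Bandit Algorithms}. Cambridge University Press, 2020.
\end{thebibliography}

\appendix
\section*{Appendix Outline}
\begin{itemize}
\item \textbf{Appendix~\ref{app:upper}:} Proves the regret bound, Theorem~\ref{thm:upper}.
\item \textbf{Appendix~\ref{app:lower}:} Proves the lower bound, Theorem~\ref{thm:lower}.
\end{itemize}

\section{Proof of Theorem~\ref{thm:upper}}\label{app:upper}
Let $\cE_t$ be the event that $|\hat A^t_{p,a}-A_{p,a}|\le B^t_{p,a}$ for all $(p,a)$.

\subsection{Per step regret}
\begin{lemma}\label{lem:step}
On $\cE_t$ we have $\displaystyle \MI(\mt_t,X_t)\le 2\sum_{(p,a)\in\mt_t}(x^t_p)^\top B^t_{p,a}\,x^t_a$.
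\end{lemma}

\begin{proof}
We drop the index $t$. On $\cE_t$, every $\bar A_{u,v}$ is at least $A_{u,v}$, so $\bar V\ge V^\star$. Give each matched agent $u$ the subsidy $s_u=x_u^\top(\bar A_{u,\mt(u)}-A_{u,\mt(u)})\,x_{\mt(u)}\ge0$, and give the other agents nothing.

\proofstep{Feasibility} If $u$ is not tempted by $v$ under the scores $\bar V$, then
\begin{equation}\label{eq:chain}
U_u+s_u\;\ge\;\bar V_{u,\mt(u)}\;\ge\;\bar V_{u,v}\;\ge\;V^\star_{u,v}.
\end{equation}
For matched $u$, the first inequality holds because $U_u+s_u=x_u^\top\bar A_{u,\mt(u)}x_{\mt(u)}$ and $x_u$ is maximin. For unmatched $u$ it is an equality. Since $\mt$ is stable for $\bar V$, \eqref{eq:chain} applies to one member of each pair $(p,a)$, to $v=\bot$, and trivially to $v=\mt(u)$. These three cases are \eqref{C1}, \eqref{C2} and \eqref{C3}.

\proofstep{Cost} For each $(p,a)\in\mt$,
\begin{equation}\label{eq:cancel}
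s_p+s_a=x_p^\top\Big[(\hat A_{p,a}+B_{p,a}-A_{p,a})+(-\hat A_{p,a}+B_{p,a}+A_{p,a})\Big]x_a=2\,x_p^\top B_{p,a}\,x_a .
\end{equation}
Summing over the matched pairs proves the lemma.
\end{proof}

\subsection{Main theorem}
\begin{proof}[Proof of Theorem~\ref{thm:upper}]
Attach to each of the $G$ games the count and the bonus that its cell had when the game was played. Let $S$ be the sum of these $G$ bonuses.

\proofstep{From regret to bonuses} An unplayed cell cannot violate $\cE_t$, because its error is at most $1\le\sqrt{2L}$. For each of the $K$ cells and each count $n\in\{1,\dots,T\}$, a violation with that count has probability at most $2\delta$, by the Chernoff bound (Lemma~\ref{lem:chernoff}). Hence $\Pr(\neg\cE_t)\le2KT\delta=1/(2T\np\na)$.

A subsidy of $2$ for every agent is always feasible. Together with Lemma~\ref{lem:step}, this shows that on every outcome
\[
\MI(\mt_t,X_t)\le2\sum_{(p,a)\in\mt_t}(x^t_p)^\top B^t_{p,a}\,x^t_a+2(\np+\na)\,\mathbf 1\{\neg\cE_t\}.
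\]
Given everything that precedes the draw of the actions, $(x^t_p)^\top B^t_{p,a}x^t_a$ is the expected bonus of the game that $(p,a)$ is about to play. Taking expectations and summing over $t$ gives
\[
\E[R_T]\le2\,\E[S]+\frac{\np+\na}{\np\na}\le2\,\E[S]+2 .
\]

\proofstep{Summing the bonuses} List the games in order of increasing count. Each cell supplies at most one game with any given count. So if the $g$-th game has count $n$, then $g\le K(n+1)\le2K(1\vee n)$, and its bonus is at most $2\sqrt{KL/g}$. Therefore
\[
S\le2\sqrt{KL}\,\sum_{g=1}^G\frac1{\sqrt g}\le4\sqrt{GKL}.
\]
This proves the first inequality of the theorem. The second follows from $G\le T\min(\np,\na)$.
\end{proof}

\subsection{Concentration bound}
We include the usual proof of the Chernoff bound, to show that it allows the cells to be chosen adaptively.

\begin{lemma}\label{lem:chernoff}
Fix a cell and an integer $n\ge1$. With probability at most $2\delta$, the cell is played at least $n$ times and the average noise of its first $n$ plays exceeds $\sqrt{2L/n}$ in absolute value.
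\end{lemma}

\begin{proof}
Let $N$ be the smaller of $n$ and the total number of plays of the cell, and let $Z$ be the total noise of its first $N$ plays. Whether a step contributes to $Z$ is decided before its noise is drawn. Applying A3 at steps $T,T-1,\dots,1$ in turn therefore gives $\E\exp(\lambda Z-\lambda^2N/2)\le1$. On the event in question, $N=n$ and $|Z|>\sqrt{2Ln}$, so the exponent exceeds $L$ for one of $\lambda=\pm\sqrt{2L/n}$. By Markov's inequality, each of these two cases has probability at most $e^{-L}=\delta$.
\end{proof}

\section{Proof of Theorem~\ref{thm:lower}}\label{app:lower}
We use the chain rule for relative entropy, the formula $\KL(\mathcal N(0,1),\mathcal N(\varepsilon,1))=\varepsilon^2/2$, and Pinsker's inequality $|\mathbb P(F)-\mathbb P'(F)|\le\sqrt{\KL(\mathbb P,\mathbb P')/2}$ for any event $F$; see~\cite[Chapters 14 and 15]{LS}.

\begin{proof}
Fix a set $Q\subseteq\cP$ of size $N=\min(\np,\lfloor\na/4\rfloor)$, so that $\np/8\le N\le\na/4$. Put $\varepsilon=\frac12\sqrt{\na/T}\le\frac12$.

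\proofstep{The instance} Each $q\in Q$ draws a \emph{favorite} $\sigma(q)\in\cA$, uniformly and independently. Set $A_{q,a}=\varepsilon$ if $a=\sigma(q)$, and $A_{q,a}=0$ otherwise. For $p\notin Q$, set $A_{p,a}=1$ for all $a$.

Call $a\in\cA$ \emph{free for $q$ at step $t$} if $\mt_t(a)\notin Q$ and $a$ is not the favorite of any member of $Q\setminus\{q\}$. At every step, at least $\na-2N\ge\na/2$ agents are free for $q$.

\proofstep{A free favorite costs $\varepsilon$} Suppose that $a=\sigma(q)$ is free for $q$ at step $t$. Then $U_q\le0$ and $U_a=-1$, while $V^\star_{q,a}=\varepsilon$ and $V^\star_{a,q}=-\varepsilon$. Constraint \eqref{C1} forces $s_q\ge\varepsilon$ or $s_a\ge1-\varepsilon\ge\varepsilon$. A free favorite is not shared, so the pairs $(q,\sigma(q))$ of this kind are disjoint. Hence
\begin{equation}\label{eq:free}
\MI(\mt_t,X_t)\ge\varepsilon\,\big|\{q\in Q:\sigma(q)\text{ is free for $q$ at step $t$}\}\big| .
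\end{equation}

\proofstep{The favorite is free with probability at least $1/4$} Fix $q$, $t$ and the favorites of $Q\setminus\{q\}$. Let $\mathbb P_a$ be the law of the $T$-step history when $\sigma(q)=a$, and let $\mathbb P_0$ be its law when $A_{q,a}=0$ for all $a$. Let $F_a$ be the event that $a$ is free for $q$ at step $t$, and let $M_a$ be the number of steps at which $q$ is matched to $a$.

The two instances differ only in the reward of the pair $(q,a)$, so the chain rule gives $\KL(\mathbb P_0,\mathbb P_a)=\varepsilon^2\,\E_0[M_a]/2$. On every history, $\sum_a\mathbf 1\{F_a\}\ge\na/2$ and $\sum_aM_a\le T$. By Pinsker's inequality and the concavity of the square root,
\[
\frac1\na\sum_{a\in\cA}\mathbb P_a(F_a)\;\ge\;\frac1\na\sum_{a\in\cA}\Big(\mathbb P_0(F_a)-\frac\varepsilon2\sqrt{\E_0[M_a]}\Big)\;\ge\;\frac12-\frac\varepsilon2\sqrt{\frac T\na}\;=\;\frac14 .
\]
The left side is the probability that $\sigma(q)$ is free for $q$ at step $t$, given the other favorites.

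\proofstep{Conclusion} Sum \eqref{eq:free} over $t$ and take expectations, also over $\sigma$. The average regret is at least
\[
\frac{\varepsilon NT}{4}=\frac{N\sqrt{\na T}}{8}\ge\frac{\np\sqrt{\na T}}{64}=\frac1{64}\sqrt{T\,\np\na\,\min(\np,\na)} .
\]
Some fixed choice of $\sigma$ therefore has at least this expected regret.
\end{proof}

\end{document}
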